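# Input-Dependent Estimation of the Misclassification Rate of Every Linear Learning Method

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for estimating the test error of a classifier from its own training set usually require a stable learning method or a small model. We prove that neither is needed when the class scores are *linear in the training labels*, however they depend on the training inputs. This class contains nearest-neighbor rules, kernel rules and least-squares classifiers, with any metric or features learned from the inputs. For every such method and every sample size $n$, we construct an estimator of the misclassification rate of the classifier actually learned. Its mean absolute error is $\mathcal O(n^{-1/16})$, uniformly over methods, input spaces and label distributions. The estimator uses $n$ unlabeled inputs and, under covariate shift, the density ratio. Neither linearity nor access to the input distribution can be dropped, and cross-validation has no such guarantee even for least squares. The proof rests on a general fact: the symmetrization inequality for a fixed hypothesis remains true, after reweighting the sample, for a hypothesis that depends arbitrarily on the sampled inputs. The results are information-theoretic, and the estimators are not computationally efficient.

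**Keywords:** generalization error, misclassification rate, linear learning method, covariate shift, stability, cross-validation, unlabeled data

## 1 Introduction

Validation rests on the assumption that the examples used to evaluate a classifier played no part in building it. This assumption fails for a classifier trained on all the available examples. Its error must then be estimated from the training set, and under *covariate shift* [15] the estimate must also refer to a different input distribution.

Sugiyama and Müller [18] studied this problem for *linear learning methods*, whose output is linear in the training outputs with coefficients determined by the training inputs. For the squared loss, their estimator is exactly unbiased in realizable cases and asymptotically unbiased in general. They applied it to classification as a heuristic. They asked whether the misclassification rate itself can be estimated, and they identified accuracy for a *single realization* of the data as the real goal.

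Two difficulties stand in the way. First, the coefficients may change completely when one training input changes. A classifier trained on a subsample may then say nothing about the classifier trained on the whole sample. Second, thresholding destroys linearity. When the scores are nearly tied, any single label may decide the prediction, and without label noise nothing appears to prevent ties from being frequent.

Existing distribution-free results avoid these difficulties by proving or assuming *stability*. The leave-one-out estimate is accurate for nearest-neighbor rules with a fixed metric [14]. It is also accurate for kernel rules with a fixed regular kernel of bounded support, with constants that depend on the dimension [5; 4, Chapter 24]. General stability conditions are given in [2, 9]. Importance-weighted cross-validation (IWCV) [17] corrects for covariate shift, but it too evaluates classifiers trained on subsamples. In the other direction, Gastpar et al. [6, 7] exhibit unstable learning methods whose error no estimator can determine.

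In this paper, we show that the misclassification rate of *every* linear learning method can be estimated for a single realization (see Table 1). We impose no condition on stability, dimension, size of the coefficients, margin, smoothness or noise.

Table 1: Comparison of generalization error estimators for linear learning methods.

| | Ref. [18] | IWCV [17] | Proposed |
|---|---|---|---|
| Applies to the misclassification rate | No | Yes | Yes |
| Uniformly consistent over all linear methods | Not claimed | No | Yes |
| Needs the density ratio | Yes | Yes | Yes |
| Needs an input density or unlabeled inputs | Yes | No | Yes |
| Computationally efficient | Yes | Yes | No |

Section 2 formulates the problem. Section 3 derives the estimator and states its properties. Section 4 gives examples showing the limits of cross-validation and the role of our assumptions. Section 5 concludes.

## 2 Problem Formulation

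Let the input domain $\mathcal D$ be any measurable space, and let the labels lie in $\{1,\dots,K\}$ with $K\ge2$. The training examples $\{(x_i,y_i)\}_{i=1}^n$ are independent. Each $x_i$ has density $p_x$ with respect to some base measure, and $y_i$ follows an unknown conditional distribution given $x_i$. This conditional distribution is arbitrary and may be deterministic.

Test inputs have density $p_t$, which vanishes wherever $p_x$ does. Test labels follow the same conditional distribution as training labels. Let
$$w(x)=\frac{p_t(x)}{p_x(x)},\qquad \int w(x)^2p_x(x)\,dx\le W,\tag{1}$$
where $W$ is a known finite constant. We always have $W\ge1$, and we may take $W=1$ when there is no shift. We first treat both densities as known and relax this in Section 3.6.

A *linear learning method* computes class scores
$$\widehat f_c(x)=\sum_{i=1}^nL_{c,i}(y_i;\,x,x_1,\dots,x_n),\qquad c=1,\dots,K,\tag{2}$$
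and predicts the smallest maximizer $\widehat c(x)$. The $L_{c,i}$ are known real-valued measurable functions and are otherwise unrestricted. Thus the scores are linear in the indicator coding of the labels. For two classes coded as $\pm1$, this includes the sign of the regression model of [18], with any learning matrix and any basis functions. It also includes:

- nearest-neighbor and kernel rules whose metric or bandwidth is chosen from the inputs;
- weighted, regularized, kernel and minimum-norm least squares on features learned from the inputs;
- linear label propagation on any graph built from the inputs.

The generalization error is
$$J=\mathbb P\bigl(\widehat c(x)\ne y\mid\{(x_i,y_i)\}_{i=1}^n\bigr),\qquad x\sim p_t.\tag{3}$$
It is a random variable. We seek an estimator $\widehat J$ for which $\mathbb E|\widehat J-J|$ is small under every conditional distribution of the labels.

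We write $[\,\cdot\,]$ for the indicator of an event and $\operatorname{av}_{j\in B}$ for the average over a finite set $B$. The $\sigma_i$ are independent uniform signs, and $\operatorname{sgn}0=0$.

## 3 Generalization Error Estimator

In this section, we derive the estimator, state its properties and compare it with earlier work. Proofs are given in the appendices.

### 3.1 Derivation

Draw $n$ further inputs $\{x_j\}_{j\in B}$ from $p_x$, where $B=\{n+1,\dots,2n\}$. Their labels $y_j$ are not observed. Given the training set,
$$T=\operatorname{av}_{j\in B}\,w(x_j)\,[\widehat c(x_j)=y_j]\tag{4}$$
has mean $1-J$ and variance at most $W/n$. It is therefore enough to estimate $T$.

Draw a uniformly random permutation $\tau$ of $\{1,\dots,2n\}$. Form a *pool* of $2n$ items in which item $\tau(i)$ carries $(x_i,y_i)$. We call $i$ the *position* of that item. Since the examples are independent and identically distributed, the labeled pool is independent of $\tau$.

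We may thus regard the pool as fixed and $\tau$ as the only source of randomness. We know $\tau$, all the inputs, and the labels at positions $1,\dots,n$. We also know the functions in Eq.(2) that any other permutation would have produced.

Suppose first that the predictions do not use the labels at some set $G$ of training positions. Hold-out validation on $G$ is still invalid, because the predictions may depend arbitrarily on the *inputs* in $G$. The following lemma shows that suitable weights always repair this.

**Lemma 1** *Let $G$ and $B$ be disjoint finite sets with $1\le g=|G|\le|B|$. Let $\tau$ be a uniformly random bijection from $G\cup B$ onto a set of items. For every map $\tau\mapsto h(\tau)\in[-1,1]^B$, there is a map $\tau\mapsto a(\tau)\in\mathbb R^G$ such that*
$$\mathbb E\,\Phi\Bigl(\operatorname{av}_{j\in B}h_j(\tau)z_{\tau(j)}-\sum_{i\in G}a_i(\tau)z_{\tau(i)}\Bigr)\le\mathbb E\,\Phi\Bigl(\frac2g\sum_{i\in G}\sigma_iz_{\tau(i)}\Bigr)\tag{5}$$
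*for every assignment $z$ of real numbers to the items and every convex $\Phi:\mathbb R\to\mathbb R$.*

The right-hand side is the classical symmetrization bound for a hypothesis fixed in advance. The choice $\Phi(t)=\pm t$ gives exact unbiasedness, $\Phi(t)=t^2$ gives a variance bound, and $\Phi(t)=e^{\lambda t}$ gives sub-Gaussian tails.

We also use the lemma when $h$ depends on the training labels outside $G$. In that case we condition on the items and labels at those positions and apply the lemma to the remaining $n+g$ items. We call the result the *weights of $h$ on $G$*.

A linear method generally uses every label. Deleting a few terms from Eq.(2) may change many predictions, since the coefficients may produce near ties. Nevertheless, some labels can always be dispensed with. A *surrogate* consists of a set $G\subseteq\{1,\dots,n\}$ and predictions $\{\widetilde c_j\}_{j\in B}$ that are functions of $\tau$ and of the training labels outside $G$.

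**Lemma 2** *Fix a linear learning method, the inputs of the pool, and an integer $1\le g\le n$. Let $\overline w$ be the average of $w$ over the pool. There is a distribution over surrogates with $|G|=g$ such that, when the surrogate is drawn independently of $\tau$,*
$$\mathbb E\operatorname{av}_{j\in B}w(x_j)\,[\widetilde c_j\ne\widehat c(x_j)]\le5K^{7/2}\,\overline w\,\sqrt g\;n^{-1/8}\tag{6}$$
*for every labeling of the pool.*

Informally, a method can produce near ties for many permutations only if its coefficients encode the labels responsible for the ties. The surrogate can then replace those labels by guesses.

We now define the estimator. Draw a surrogate from Lemma 2. For each class $c$, let $a^c$ be the weights of $([\widetilde c_j=c])_{j\in B}$ on $G$, and put
$$\widehat J=1-\sum_{c=1}^K\sum_{i\in G}a_i^c\,w(x_i)\,[y_i=c].\tag{7}$$
In both lemmas the solutions form a compact convex set in a finite-dimensional space. We take the element of least norm, which is a measurable choice. The auxiliary randomness can be averaged out without increasing the error.

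### 3.2 Accuracy for a Single Realization

Our main result is the following.

**Theorem 3** *For every linear learning method and every $n$, there is an estimator $\widehat J$ such that*
$$\mathbb E|\widehat J-J|\le11\,K^2\,W^{1/4}\,n^{-1/16}\tag{8}$$
*for every conditional distribution of the labels. When the bound is less than one, it holds for Eq.(7) with $g=\lceil W^{1/2}n^{1/8}K^{-3}\rceil$.*

The bound involves neither the method nor the input domain, so both may change with $n$. In particular, it covers problems in which the conditional distribution cannot be learned from $n$ examples.

### 3.3 Effectiveness in Model Comparison

Consider $M$ linear methods, all trained on the whole sample, with errors $J_1,\dots,J_M$. Let $\widehat s$ minimize $\widehat J_s$. Since $J_{\widehat s}-\min_sJ_s\le\sum_s|\widehat J_s-J_s|$, we obtain the following corollary.

**Corollary 4** $\ \mathbb E\bigl[J_{\widehat s}-\min_sJ_s\bigr]\le11\,M K^2W^{1/4}n^{-1/16}.$

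The minimum is inside the expectation. The comparison is therefore with the model that is best for the data at hand.

### 3.4 Unbiasedness and Non-Linear Methods

When a method makes limited use of the labels, Lemma 1 alone gives faster rates. Linearity is then unnecessary, and the dependence on the inputs remains arbitrary.

**Theorem 5**

*(a) Suppose that each prediction $\widehat c(x)$ is computed by reading at most $k$ training labels, where $1\le k\le n/2$. The next label to be read may depend on $x$, on all training inputs and on the labels already read. Then there is an estimator satisfying*
$$\mathbb E[\widehat J-J]=0,\qquad \sqrt{\mathbb E(\widehat J-J)^2}\le9\sqrt{kKW/n}.$$

*(b) Let $K=2$ and $w\le w_{\max}$. Suppose that $\widehat c$ is chosen, in any manner, from a class of VC dimension at most $d$, where $d\ge1$ and the class is an arbitrary measurable function of the training inputs. Then there is an estimator satisfying*
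$$\mathbb E|\widehat J-J|\le2w_{\max}\sqrt{(d+1)\log(n+1)/n}.$$

*Both statements hold for every conditional distribution of the labels.*

The unbiasedness in (a) is with respect to both inputs and labels, and it needs no realizability. Part (b) covers, for example, support vector machines and logistic regression on a fixed number of features learned from the same training inputs.

### 3.5 Relation to Other Methods

The estimator of [18] and the pseudo-labeling method of [19] compare a learned function with an auxiliary regression fit. Their guarantees concern the squared loss. They require a restricted model dimension or a target in a given function space. Eq.(7) fits no regression function.

Theorem 5(a) has the same order in $k$ and $n$ as the bound of Rogers and Wagner [14], where the labels read are those of the nearest neighbors under a fixed metric. Dimension-free tail bounds for nearest-neighbor rules appear in [1]. In the setting of Theorem 5(b), Moscovich and Rosset [11] showed that unsupervised preprocessing biases cross-validation. Further limitations of cross-validation are proved in [12].

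Kääriäinen [8] used disagreement on unlabeled inputs to transfer an error bound from a validated classifier to the final one. Our use of a surrogate follows this idea. The difference is that our surrogate may see the validation inputs, and its disagreement is provably small for every linear method.

Lemma 1 belongs to the framework of Chen, Valiant and Valiant [3], in which the data values are worst-case while the sample and target sets are random. They optimize sample-dependent weights for a given joint distribution of these sets. Lemma 1 bounds the attainable error for every choice of target when the sample is uniform.

Our proofs use the contraction inequality with an offset and the entropy bound on Rademacher averages, both in the manner of Meir and Zhang [10]. Step 2 of Appendix C adapts the Cauchy–Schwarz argument behind Peres's theorem on weighted majorities [13]. That theorem concerns independent bits. Here the labels have an arbitrary joint distribution, and the coefficients are chosen after the inputs are seen.

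### 3.6 When the Densities Are Unknown

The construction uses only the ratio $w$, the bound $W$ and $n$ unlabeled inputs from $p_x$. Without covariate shift, it therefore needs only $n$ unlabeled inputs and no density estimate.

Under covariate shift, suppose that $w$ is replaced by a fixed $\widehat w\ge0$ with $\int\widehat w\,p_x\le1$ and $\int\widehat w^2p_x\le W$. The conditional mean of $T$ changes by at most $\int|\widehat w-w|\,p_x$, and the rest of the proof is unchanged. Hence Eq.(8) holds with this term added.

## 4 Examples

The following examples have two classes and no covariate shift.

### 4.1 Cross-Validation for Least Squares

Let $n\ge2$ and let $y$ be uniform on $\{\pm1\}$. Let $x=(\epsilon y,\xi)\in\mathbb R^n$, where $\epsilon>0$ and $\xi$ is an independent standard normal vector in $\mathbb R^{n-1}$. Classify by the sign of the minimum-norm least-squares fit.

With $n$ examples, the design matrix is almost surely invertible. The fit is then the first coordinate divided by $\epsilon$, so $J=0$.

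With between $1$ and $n-1$ examples, the Gaussian part of the design matrix almost surely has full row rank. As $\epsilon\to0$, the fit converges to the minimum-norm fit on $\xi$ alone. Its value at a new input is almost surely nonzero and is independent of the new label.

Thus the expected cross-validation score tends to $1/2$ for every number of folds, although $J=0$.

### 4.2 Non-Linear Methods and Unknown Input Distributions

Part (a) below is the parity obstruction of [6, 7]. We include the short proof.

**Proposition 6** *For every $n$, each of the following holds for some learning method.*

*(a) The input distribution is known, and every estimator has worst-case error $\mathbb E|\widehat J-J|\ge1/8$.*

*(b) The method is linear, the input distribution is unknown, and every estimator based only on the training set has worst-case error $\mathbb E|\widehat J-J|\ge1/8$.*

*Proof.* For (a), let the input $u$ be uniform on $\mathbb F_2^{n+1}$ and let the label be $\langle\theta,u\rangle$. Give $\theta$ the uniform prior. The method returns a solution $\widehat\theta$ of the $n$ training equations.

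The training inputs are linearly independent with probability $\prod_{i=2}^{n+1}(1-2^{-i})\ge1/2$. In that event there are two equally likely solutions. Given the data, $J$ is then $0$ or $1/2$ with equal probability, so the conditional error of any estimator is at least $1/4$.

For (b), let the input be $(u,b)$ with $b=\langle\theta,u\rangle$, and let the label always be $1$. The method computes $\widehat\theta$ from the inputs and predicts $1$ exactly when $b=\langle\widehat\theta,u\rangle$. It ignores the labels, so it is linear. The same calculation applies. (Q.E.D.)

In (a), the prediction can be taken to be a linear score reduced modulo two. Theorem 3 therefore fails if the maximization of the scores is replaced by an arbitrary function of them.

## 5 Conclusions and Discussion

We have shown that the misclassification rate of every linear learning method can be estimated for a single realization, uniformly over label distributions and at every sample size. This answers the question of [18] about the misclassification rate at the level of statistical possibility. It also shows that instability with respect to the inputs is not by itself an obstacle to error estimation when unlabeled inputs are available.

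Two limitations remain. We do not claim that the exponent $1/16$ is optimal, and Eq.(8) is uninformative at practical sample sizes. The only lower bound we know is of order $n^{-1/2}$, which already holds for a constant classifier. In addition, the estimator is defined through convex problems of at least exponential size.

Finding the optimal rate and an efficient construction are natural next problems. We also do not know whether Theorem 3 extends to scores that are quadratic in the labels.

## A A Symmetrization Inequality

Let $\tau$ be a uniformly random bijection from a finite set of positions onto a set of items. Let $A$ and $B$ be disjoint sets of positions with $1\le|A|\le|B|$. Let $\mathcal V$ be a fixed nonempty set of pairs $(v,b)$, where $v$ assigns real numbers to the items and $b\in\mathbb R$. Then
$$\mathbb E\sup_{\mathcal V}\Bigl\{\operatorname{av}_{j\in B}|v_{\tau(j)}|-\operatorname{av}_{i\in A}|v_{\tau(i)}|-b\Bigr\}\le\mathbb E\sup_{\mathcal V}\Bigl\{\frac2{|A|}\sum_{i\in A}\sigma_iv_{\tau(i)}-b\Bigr\}.\tag{9}$$

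To prove this, write the average over $B$ as the mean, over all injections $\iota:A\to B$, of the average over $\iota(A)$. By Jensen's inequality it suffices to treat one injection.

Exchanging positions $i$ and $\iota(i)$ preserves the distribution of $\tau$. We may therefore multiply each difference $|v_{\tau(\iota(i))}|-|v_{\tau(i)}|$ by $\sigma_i$. Split the supremum in two, giving $b/2$ to each part. This yields the right-hand side of Eq.(9) with $|v_{\tau(i)}|$ in place of $v_{\tau(i)}$.

For any real functions $F$ and $s$ on $\mathcal V$,
$$\begin{aligned}\sup(F+|s|)+\sup(F-|s|)&\le\sup_{u,u'}\bigl\{F(u)+F(u')+|s(u)-s(u')|\bigr\}\\&=\sup(F+s)+\sup(F-s).\end{aligned}$$
Applying this to one sign at a time removes the absolute values. (Q.E.D.)

## B Proof of Lemma 1

For $\theta=(z^\theta,\Phi_\theta)$, let $F_\theta(a)$ be the left-hand side of Eq.(5) minus its right-hand side. This is a continuous convex function on the finite-dimensional space of maps $a$.

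Let $\Theta_0$ consist of the pairs in which $z$ is a coordinate vector and $\Phi(t)=t^2$. When $z$ indicates the item $\tau(i)$ with $i\in G$, the argument of $\Phi$ at that $\tau$ is $-a_i(\tau)$. Hence $\max_{\Theta_0}F_\theta$ has compact sublevel sets.

By the finite intersection property, it suffices to prove $\min_a\max_{\Theta}F_\theta(a)\le0$ for each finite $\Theta\supseteq\Theta_0$. The convex–concave minimax theorem [16] gives
$$\min_a\max_{\theta\in\Theta}F_\theta(a)=\sup_\pi\inf_a\sum_\theta\pi_\theta F_\theta(a),$$
where $\pi$ ranges over the compact simplex of distributions on $\Theta$.

Fix $\pi$ and discard the $\theta$ of zero mass. The infimum over $a$ can be taken separately for each $\tau$. Put $T_\theta=\operatorname{av}_{j\in B}h_j(\tau)z^\theta_{\tau(j)}$, and let $\Phi_\theta^*$ be the convex conjugate of $\Phi_\theta$. For $\psi\in\prod_\theta\operatorname{dom}\Phi^*_\theta$, put
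$$v^\psi=\sum_\theta\pi_\theta\psi_\theta z^\theta,\qquad b^\psi=\sum_\theta\pi_\theta\Phi_\theta^*(\psi_\theta).$$
Fenchel duality for a finite convex function on an affine subspace gives
$$\begin{aligned}&\inf_{a\in\mathbb R^G}\sum_\theta\pi_\theta\Phi_\theta\Bigl(T_\theta-\sum_{i\in G}a_iz^\theta_{\tau(i)}\Bigr)\\&\qquad=\sup\Bigl\{\operatorname{av}_{j\in B}h_j(\tau)v^\psi_{\tau(j)}-b^\psi:\ v^\psi_{\tau(i)}=0\text{ for all }i\in G\Bigr\}\\&\qquad\le\sup_\psi\Bigl\{\operatorname{av}_{j\in B}|v^\psi_{\tau(j)}|-\operatorname{av}_{i\in G}|v^\psi_{\tau(i)}|-b^\psi\Bigr\}.\end{aligned}$$
The last expression no longer involves $h$. By Eq.(9) and $\Phi^{**}_\theta=\Phi_\theta$, its expectation is at most
$$\mathbb E\sup_\psi\Bigl\{\frac2g\sum_{i\in G}\sigma_iv^\psi_{\tau(i)}-b^\psi\Bigr\}=\sum_\theta\pi_\theta\,\mathbb E\,\Phi_\theta\Bigl(\frac2g\sum_{i\in G}\sigma_iz^\theta_{\tau(i)}\Bigr).$$
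Thus $\inf_a\sum_\theta\pi_\theta F_\theta(a)\le0$. (Q.E.D.)

## C Proof of Lemma 2

Put $m=\lfloor\sqrt n\rfloor\ge\sqrt n/2$. Since $\operatorname{av}_{j\in B}w(x_j)\le2\overline w$, Eq.(6) is trivial if $n<4$ or $g>m/2$. Otherwise fix a set $R$ of $m$ training positions, and let $A$ be the remaining training positions. Then $n/2\le|A|\le n$.

There are finitely many surrogates and finitely many labelings. By von Neumann's minimax theorem, it suffices to prove Eq.(6) on average over an arbitrary prior $\pi$ on labelings, using surrogates that may depend on $\pi$.

Let the labeling $Y\sim\pi$ be independent of $\tau$, and write $y_i=Y_{\tau(i)}$. Given $\tau$ and $y_A=(y_i)_{i\in A}$, let $Y'$ be a conditionally independent copy of $Y$, and write $y_i'=Y'_{\tau(i)}$. Let $\mathbb P^\tau$ and $\mathbb E^\tau$ denote conditioning on $\tau$.

Under $\mathbb P^\tau$, both labelings have distribution $\pi$ and they agree on $\tau(A)$. Their joint distribution depends only on the restriction of $\tau$ to $A$.

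**Step 1: The two copies of a label remain balanced given other labels.** For $i\in I\subseteq R$, let $U=(y_j,y_j')_{j\in I\setminus\{i\}}$, and define the following function of $\tau$:
$$\eta(i,I)=\sum_{c=1}^K\mathbb E^\tau\bigl|\mathbb P^\tau(y_i=c\mid U)-\mathbb P^\tau(y_i'=c\mid U)\bigr|.$$
We claim that
$$\mathbb E\,\eta(i,I)\le3K^2\sqrt{|I|/n}.\tag{10}$$

Fix $c$. For distributions $\nu,\nu'\ll\pi$ and an item $p$, put $v_p^{\nu,\nu'}=\nu(Y_p=c)-\nu'(Y_p=c)$. For $\lambda>0$, let
$$S(\tau)=\sup_{\nu,\nu'}\Bigl\{\operatorname{av}_{j\in B}|v^{\nu,\nu'}_{\tau(j)}|-\operatorname{av}_{j\in A}|v^{\nu,\nu'}_{\tau(j)}|-\frac\lambda2\mathrm{KL}(\nu\|\pi)-\frac\lambda2\mathrm{KL}(\nu'\|\pi)\Bigr\}.$$
Put $s_p=2[Y_p=c]-1$, so that $2v^{\nu,\nu'}=\mathbb E_\nu s-\mathbb E_{\nu'}s$. Apply Eq.(9), and then the identity $\sup_\nu\{\mathbb E_\nu F-\mathrm{KL}(\nu\|\pi)\}=\log\mathbb E_\pi e^F$ to each of $\nu$ and $\nu'$. This gives
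$$\mathbb ES\le\lambda\,\mathbb E\log\mathbb E_\pi\exp\Bigl(\frac2{\lambda|A|}\sum_{j\in A}\sigma_js_{\tau(j)}\Bigr)\le\frac2{\lambda|A|},\tag{11}$$
where the last step uses Jensen's inequality and $\cosh t\le e^{t^2/2}$.

For each value $u$ with $P_u=\mathbb P^\tau(U=u)>0$, let $\nu_u$ and $\nu_u'$ be the conditional distributions of $Y$ and $Y'$ given $\tau$ and $U=u$. Both are bounded by $\pi/P_u$, so their divergences from $\pi$ are at most $\log(1/P_u)$. The vector $v^u=v^{\nu_u,\nu_u'}$ vanishes on $\tau(A)$. Hence
$$\operatorname{av}_{j\in B}|v^u_{\tau(j)}|\le S(\tau)+\lambda\log(1/P_u).$$

Both $P_u$ and $v^u$ depend only on the restriction of $\tau$ to $A\cup(I\setminus\{i\})$. Exchanging position $i$ with a position in $B$ leaves this restriction unchanged. Since $U$ takes at most $K^{2|I|}$ values,
$$\mathbb E\sum_uP_u|v^u_{\tau(i)}|=\mathbb E\sum_uP_u\operatorname{av}_{j\in B}|v^u_{\tau(j)}|\le\frac2{\lambda|A|}+2\lambda|I|\log K.$$
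Optimizing $\lambda$ gives $4\sqrt{|I|\log K/|A|}$. This is at most $3K\sqrt{|I|/n}$, because $|A|\ge n/2$ and $\log K\le K^2/4$. Summing over $c$ proves Eq.(10).

**Step 2: Deleting a few terms rarely changes which copy has the larger score.** Fix $\tau$ and arbitrary functions $\phi_i:\{1,\dots,K\}\to\mathbb R$ for $i=1,\dots,n$. For $I\subseteq R$, put
$$D_I=\sum_{i\in I}\bigl(\phi_i(y_i)-\phi_i(y_i')\bigr).$$
Let $\rho_i(c)$ be the number of classes $c'$ with $\phi_i(c')<\phi_i(c)$, and let $\delta_i=\rho_i(y_i)-\rho_i(y_i')$. This integer satisfies $|\delta_i|\le K$ and has the sign of $\phi_i(y_i)-\phi_i(y_i')$. Therefore, for $i\in I$,
$$[\operatorname{sgn}D_I\ne\operatorname{sgn}D_{I\setminus\{i\}}]\le(\operatorname{sgn}D_I-\operatorname{sgn}D_{I\setminus\{i\}})\,\delta_i.\tag{12}$$
Since $\delta_i=\sum_c\rho_i(c)([y_i=c]-[y_i'=c])$, the definition of $\eta$ gives
$$|\mathbb E^\tau\delta_i\operatorname{sgn}D_{I\setminus\{i\}}|\le K\eta(i,R),\qquad|\mathbb E^\tau\delta_i\delta_j|\le K^2\eta(i,\{i,j\})\quad(i\ne j).$$

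Average Eq.(12) over $i\in I$. By the Cauchy–Schwarz inequality, the term containing $\operatorname{sgn}D_I$ has expectation at most $(\mathbb E^\tau(\operatorname{av}_{i\in I}\delta_i)^2)^{1/2}$. For $|I|\ge m/2$, we obtain
$$\operatorname{av}_{i\in I}\mathbb P^\tau(\operatorname{sgn}D_I\ne\operatorname{sgn}D_{I\setminus\{i\}})\le\gamma(\tau),\tag{13}$$
where
$$\gamma(\tau)=K\Bigl(\frac2m+\frac4{m^2}\sum_{i,j\in R,\ i\ne j}\eta(i,\{i,j\})\Bigr)^{1/2}+\frac{2K}m\sum_{i\in R}\eta(i,R).$$
The bound $\gamma(\tau)$ does not involve the $\phi_i$, so these may depend arbitrarily on $\tau$. By Eq.(10) and Jensen's inequality,
$$\mathbb E\gamma\le\bigl(K\sqrt{4+17K^2}+6K^3\bigr)n^{-1/4}\le9K^3n^{-1/4}.\tag{14}$$

Now delete $g$ elements of $R$ one at a time, uniformly at random, and call the deleted set $G$. Since $g\le m/2$, Eq.(13) applies at every deletion. Thus
$$\operatorname{av}_G\mathbb P^\tau(\operatorname{sgn}D_R\ne\operatorname{sgn}D_{R\setminus G})\le g\gamma(\tau),\tag{15}$$
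where the average is over the $g$-element subsets of $R$.

**Step 3: Choosing a threshold.** Put
$$Z=\sum_{i=1}^n\phi_i(y_i),\qquad Z_G=Z-\sum_{i\in G}\phi_i(y_i),$$
and define $Z'$ and $Z_G'$ from $Y'$ in the same way. Then $Z-Z'=D_R$ and $Z_G-Z_G'=D_{R\setminus G}$.

Fix $G$, and let $\mathbb Q$ denote probability given $(\tau,y_A)$. Under $\mathbb Q$, the two labelings are independent and identically distributed. Put
$$q=\mathbb Q(Z\ge0>Z',\ Z_G\le Z_G').$$
This event and the one obtained by exchanging the copies are disjoint and equally likely. Each implies $\operatorname{sgn}D_R\ne\operatorname{sgn}D_{R\setminus G}$. By Eq.(15),
$$2\operatorname{av}_G\mathbb E^\tau q\le g\gamma(\tau).\tag{16}$$

Among the possible values of $Z_G$ together with $+\infty$, let $t$ be the largest for which $\mathbb Q(Z\ge0,Z_G<t)\le\sqrt q$. The smallest value satisfies this condition, so $t$ exists.

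If $t$ is finite, maximality gives $\mathbb Q(Z\ge0,Z_G\le t)>\sqrt q$, while independence gives
$$\mathbb Q(Z\ge0,Z_G\le t)\;\mathbb Q(Z<0,Z_G\ge t)\le q.$$
Hence $\mathbb Q(Z<0,Z_G\ge t)\le\sqrt q$. This also holds when $t=+\infty$.

Thus $[Z_G\ge t]$ differs from $[Z\ge0]$ with $\mathbb Q$-probability at most $2\sqrt q$. Neither $Z_G$ nor $t$ uses the labels in $G$. By Eq.(16) and Jensen's inequality,
$$\operatorname{av}_G\mathbb P^\tau\bigl([Z_G\ge t]\ne[Z\ge0]\bigr)\le\sqrt{2g\gamma(\tau)}.\tag{17}$$

**Step 4: Constructing the surrogate.** For $j\in B$, the prediction $\widehat c(x_j)$ is determined by the comparisons $[\widehat f_c(x_j)-\widehat f_{c'}(x_j)\ge0]$ with $c<c'$. There are at most $K^2/2$ of them. By Eq.(2), each has the form $[Z\ge0]$, with functions $\phi_i$ determined by $\tau$.

Choose $G$ uniformly among the $g$-element subsets of $R$, and replace each comparison by its version from Step 3. Let $\widetilde c_j$ be the class that wins all its comparisons, or class $1$ if there is none. By a union bound and Eqs.(17) and (14), the expected weighted disagreement is at most
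$$2\overline w\cdot\frac{K^2}2\,\mathbb E\sqrt{2g\gamma}\le\sqrt{18}\,K^{7/2}\,\overline w\,\sqrt g\;n^{-1/8}.$$
This proves Eq.(6). (Q.E.D.)

## D Proof of Theorem 3

Put $\varepsilon=K^2W^{1/4}n^{-1/16}$. If $11\varepsilon\ge1$, take $\widehat J=1/2$. Otherwise $\varepsilon\le1$, so $g_0=W^{1/2}n^{1/8}K^{-3}$ satisfies $1\le g_0\le n^{1/4}$. Hence $g_0\le g\le\min(2g_0,n)$. We also have $\sqrt{W/n}\le\varepsilon$.

Let $\widetilde T$ be Eq.(4) with $\widetilde c_j$ in place of $\widehat c(x_j)$. Lemma 2 and $\mathbb E\overline w\le1$ give
$$\mathbb E|T-\widetilde T|\le5K^{7/2}\sqrt g\,n^{-1/8}\le5\sqrt2\,\varepsilon.$$

Define $z^c$ on the pool by $z^c_{\tau(i)}=w(x_i)[y_i=c]$, and put $W_c=\mathbb E\,w(x_1)^2[y_1=c]$. Then $\sum_cW_c\le W$ and
$$\widetilde T=\sum_c\operatorname{av}_{j\in B}[\widetilde c_j=c]\,z^c_{\tau(j)}.$$
Given the pool, the surrogate is independent of $\tau$. Lemma 1 with $\Phi(t)=t^2$ therefore shows that the $c$-th term is estimated in Eq.(7) with mean squared error at most $4W_c/g$. Hence
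$$\mathbb E|\widetilde T-(1-\widehat J)|\le\sum_c2\sqrt{W_c/g}\le2\sqrt{KW/g}\le2\varepsilon.$$

Finally, $\mathbb E|T-(1-J)|\le\sqrt{W/n}\le\varepsilon$. The three errors sum to $(3+5\sqrt2)\varepsilon<11\varepsilon$. (Q.E.D.)

## E Proof of Theorem 5

**(a)** By adding unused readings, we may assume that exactly $k$ distinct labels are read. Put $g=\lfloor n/(2k)\rfloor\ge n/(4k)$. A uniformly chosen $g$-element set $G$ of training positions avoids any given $k$ positions with the same probability $\beta$, and $\beta\ge1-gk/n\ge1/2$.

Let $h_j^{G,c}$ indicate that the computation at $x_j$ avoids $G$ and returns $c$. It can be evaluated without the labels in $G$, by stopping when such a label is requested. With $z^c$ as in Appendix D,
$$T=\beta^{-1}\operatorname{av}_G\sum_c\operatorname{av}_{j\in B}h_j^{G,c}z^c_{\tau(j)}.$$

Define $1-\widehat J$ by replacing each inner average with its estimate from the weights of $h^{G,c}$ on $G$. By Lemma 1, each replacement has an error with mean zero and root mean square at most $2\sqrt{W_c/g}$. Also, $T-(1-J)$ has mean zero. Thus $\widehat J$ is unbiased, and Minkowski's inequality bounds its root mean squared error by
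$$4\sqrt{KW/g}+\sqrt{W/n}\le9\sqrt{kKW/n}.$$

**(b)** Code the classes as $\pm1$. By Sauer's lemma [4, Chapter 13], the hypothesis class produces at most $M=(n+1)^d$ sign patterns on $\{x_j\}_{j\in B}$. List them, with repetitions, as $h^1(\tau),\dots,h^M(\tau)$. This list does not depend on the labels.

Apply Lemma 1 to each pattern, with $G=\{1,\dots,n\}$ and $z_{\tau(i)}=w(x_i)y_i$. The resulting errors $e_s$ satisfy $\mathbb E\exp(\lambda e_s)\le\exp(2\lambda^2w_{\max}^2/n)$ for all real $\lambda$. Hence
$$\mathbb E\max_s|e_s|\le2w_{\max}\sqrt{2\log(2M)/n}.$$

Define $1-2\widehat J$ to be the estimate belonging to the pattern produced by $\widehat c$. Given the training set, $\operatorname{av}_{j\in B}w(x_j)\widehat c(x_j)y_j$ has mean $1-2J$ and variance at most $w_{\max}^2/n$. Therefore
$$\mathbb E|\widehat J-J|\le w_{\max}\sqrt{\frac{2\log(2M)}n}+\frac{w_{\max}}{2\sqrt n}\le2w_{\max}\sqrt{\frac{(d+1)\log(n+1)}n}.$$
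(Q.E.D.)
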